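\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,float}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\sf T}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}

\title{\Large Sum-of-squares certificates for the product of the variables on the hypercube:\\ {\large The De Klerk--Laurent bound holds in every even dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For even $n$, let $C_n$ be the least constant for which $x_1\cdots x_n+C_n$ belongs to the degree-$n$ truncated quadratic module of $[0,1]^n$. De Klerk and Laurent (2010) conjectured that $C_n=1/(n(n+2))$. Polak (2026) showed that $C_8$ is smaller than this, and left open the upper bound, which is the half of the conjecture used in applications. We prove that $C_n\le 1/(n(n+2))$ for every even $n$, with equality if and only if $n\in\{2,4,6\}$. The proof represents dual solutions by noncommuting contractions and uses a linear differential equation to take a square root of their product. For $n=6$ we give an explicit optimal certificate.
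\end{abstract}

\section{Introduction}

Let $n=2d$ be a positive even integer, and put $g_i=x_i-x_i^2$ for $i=1,\ldots,n$. The degree-$n$ truncated quadratic module $M_{n,n}(\mathbf g)$ of the hypercube $[0,1]^n$ consists of the polynomials
$$
\sigma_0+\sum_{i=1}^n\sigma_ig_i,
$$
with $\sigma_0$ a sum of squares of degree at most $n$, and $\sigma_1,\ldots,\sigma_n$ sums of squares of degree at most $n-2$. Define
$$
C_n=\inf\{C\in\R: x_1\cdots x_n+C\in M_{n,n}(\mathbf g)\}.
$$
De Klerk and Laurent~\cite{KL} proved $C_n\le1$ and, on the basis of computations for $n=2,4,6$, conjectured that $C_n=1/(n(n+2))$. Polak~\cite{Polak} refuted the equality by an exact rational certificate showing
\begin{equation}\label{eq:polak}
C_8\le \tfrac{11}{1000}<\tfrac1{80}.
\end{equation}
He also found numerical evidence for strict inequality at $n=10$ and $n=12$. Our main result decides both halves of the conjecture for every $n$.

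\begin{theorem}\label{thm:main}
For every even $n\ge2$,
\begin{equation}\label{eq:member}
x_1x_2\cdots x_n+\frac1{n(n+2)}\in M_{n,n}(\mathbf g).
\end{equation}
Moreover,
$$
C_n=\frac1{n(n+2)}\quad\text{for } n=2,4,6,\qquad\text{and}\qquad C_n<\frac1{n(n+2)}\quad\text{for all even } n\ge8.
$$
\end{theorem}

The upper bounds for $n=2,4,8$ are taken from~\cite{KL,Polak}. All other assertions are proved here. No semidefinite program has to be solved: the numerical steps are finitely many evaluations of explicit expressions. We do not determine the order of magnitude of $C_n$.

\paragraph{Motivation.}
De Klerk and Laurent introduced $C_n$ in order to turn certificates involving products of the constraints into Putinar-type certificates, at the price of an additive constant. Magron~\cite{Magron} derived error bounds on the hypercube conditionally on their conjecture. As pointed out in~\cite{Polak}, such applications need only~\eqref{eq:member}.

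Convergence rates for the Putinar hierarchy on the hypercube have since been obtained by Baldi and Slot~\cite{BS} and by Gribling, de Klerk and Vera~\cite{GKV}. The optimal rate $r^{-4}$ at level $r$ was announced in~\cite{Opt}. These rates concern a fixed polynomial in a fixed number of variables, with $r$ large. In~\eqref{eq:member} the number of variables grows, and the degree of the certificate is the smallest possible one.

\paragraph{Contribution.}
For $n\ge10$ the proof works on the dual side and has three steps. First, we represent a dual solution $L$ by symmetric contractions, which need not commute. This uses Krein's extension theorem~\cite{Krein}; evaluation on noncommuting contractions is also familiar from the theory of completely bounded polynomials~\cite{ABP}. A differential equation then produces a holomorphic function whose first $n$ derivatives at the origin are values of $L$.

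Second, we use this function to prove that $L$ is nonnegative on a multilinear polynomial close to $x_1\cdots x_n$. The inequality has no truncation error, which is what makes it effective already for $n=10$. Third, we bound the remaining difference by inequalities for trigonometric polynomials.

\paragraph{Structure.}
Section~\ref{sec:model} sets up the operator model. Section~\ref{sec:pos} proves the positivity statement, and Section~\ref{sec:bounds} deduces the bound for $n\ge10$. Section~\ref{sec:small} treats $n\le6$ and completes the proof. Section~\ref{sec:remarks} contains further remarks.

\section{An operator model for the dual problem}\label{sec:model}

Throughout, $f=x_1\cdots x_n$, $M=M_{n,n}(\mathbf g)$ and $N=n+1$. A \emph{state} is a linear functional $L$ on $\R[x]_{\le n}$ such that $L(1)=1$, $L\ge0$ on $M$, and $L(p^2)>0$ for all nonzero $p\in\R[x]_{\le d}$. We begin with the standard duality argument.

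\begin{lemma}\label{lem:dual}
If $L(f)\ge-C$ for every state $L$, then $f+C'\in M$ for every $C'>C$.
\end{lemma}
\begin{proof}
We have $1-x_i^2=(1-x_i)^2+2g_i$. By telescoping, $1-u^2\in M$ for each monomial $u$ of degree at most $d$. For two such monomials,
$$2\pm2uu'=(u\pm u')^2+(1-u^2)+(1-u'^2)\in M.$$
So $1$ is an interior point of $M$. If $f+C'\notin M$, separation therefore gives a functional $L\ge0$ on $M$ with $L(1)=1$ and $L(f)\le-C'$. A convex combination with integration over $[0,1]^n$, the latter with small positive weight, is a state whose value at $f$ is less than $-C$.
\end{proof}

Fix a state $L$.

\begin{lemma}\label{lem:krein}
There are real symmetric matrices $X_1,\ldots,X_n$ with $0\preceq X_i\preceq I$ and a real unit vector $v$ such that
$$
v\T X_{i_1}\cdots X_{i_j}v=L(x_{i_1}\cdots x_{i_j})\qquad\text{for all $j\le n$ and all $i_1,\ldots,i_j$.}
$$
\end{lemma}
\begin{proof}
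Equip $\R[x]_{\le d}$ with the inner product $L(pp')$, and let $v=1$. Multiplication by $2x_i-1$ is a symmetric operator defined on the subspace $\R[x]_{\le d-1}$. It is a contraction, since $\|p\|^2-\|(2x_i-1)p\|^2=4L(g_ip^2)$.

Krein's theorem~\cite{Krein} states that a symmetric contraction defined on a subspace of a Hilbert space extends to a self-adjoint contraction on the whole space. Complexifying and then taking real parts, we obtain a real extension $Y_i$. Put $X_i=(I+Y_i)/2$, written in an orthonormal basis. A word of length at most $d$ in the $X_i$ maps $v$ to the corresponding monomial, and every word of length at most $n$ is a product of two such words.
\end{proof}

Define real numbers $\mu_0,\ldots,\mu_n$ by
$$
\sum_{m=0}^n\mu_m\tau^m=L\Bigl(\prod_{i=1}^n\bigl(x_i+\tau(1-x_i)\bigr)\Bigr).
$$
Thus $\mu_0=L(f)$. For $|\tau|=1$ each matrix $X_i+\tau(I-X_i)$ is a contraction. Hence
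\begin{equation}\label{eq:circle}
\Bigl|\sum_{m=0}^n\mu_m\tau^m\Bigr|\le1\qquad(|\tau|=1).
\end{equation}

We next construct a substitute for the square root of this product. Fix $c\in[0,n]$. In the strip $|\operatorname{Im}s|<\pi$ the matrices $D_i(s)=X_i+e^s(I-X_i)$ are invertible. Let $w$ be the holomorphic solution in this strip of
\begin{equation}\label{eq:ode}
w'(s)=\tfrac12\bigl(A(s)-cI\bigr)w(s),\qquad w(0)=v,\qquad A(s)=\sum_{i=1}^ne^s(I-X_i)D_i(s)^{-1}.
\end{equation}
Let $\rho(s)$ be the vector obtained by stacking the $n$ vectors
$$e^{s/2}(X_i-X_i^2)^{1/2}D_i(s)^{-1}w(s),$$
and put $\Phi(s)=w(s)\T w(s)$. Transposition does not include complex conjugation. Note that $w(\bar s)=\overline{w(s)}$ and $\rho(\bar s)=\overline{\rho(s)}$.

\begin{proposition}\label{prop:ode}
The following hold, where $u,\theta,\theta'$ are real.
\begin{enumerate}
\item[(i)] $\Phi^{(j)}(0)=\sum_{m=0}^n\mu_m(m-c)^j$ for $0\le j\le n$.
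\item[(ii)] For $|\theta|,|\theta'|<\pi$ and $\delta=(\theta-\theta')/2$,
$$
\Phi(u+i\delta)=w(u+i\theta)\T\,\overline{w(u+i\theta')}+\int_0^{(\theta+\theta')/2}\rho(u+i(\eta+\delta))\T\,\overline{\rho(u+i(\eta-\delta))}\,\sin\eta\,d\eta.
$$
\item[(iii)] For each $a<\pi$, both $\|w(u+i\theta)\|^2$ and $\|\rho(u+i\theta)\|^2$ are $O(e^{-cu}+e^{(n-c)u})$, uniformly for $u\in\R$ and $|\theta|\le a$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The coefficient of $s^j$ in $A(s)$ is a polynomial of degree at most $j+1$ in the $X_i$. By~\eqref{eq:ode} and induction, $w^{(j)}(0)$ is a noncommutative polynomial of degree at most $j$ in the $X_i$, applied to $v$. So $\Phi^{(j)}(0)=v\T P_j(X)v$ with $\deg P_j\le j$. For $j\le n$, Lemma~\ref{lem:krein} allows us to replace the $X_i$ by the commuting variables $x_i$ and to apply $L$. For commuting variables, the square of the solution of~\eqref{eq:ode} with initial value $1$ is $e^{-cs}\prod_i(x_i+e^s(1-x_i))$. This gives (i).

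(ii) We have
$$A(s)-A(t)=(e^s-e^t)\sum_i(X_i-X_i^2)D_i(s)^{-1}D_i(t)^{-1}.$$
As $A(s)$ is symmetric, the function $K(s,t)=w(s)\T w(t)$ satisfies
$$
(\partial_s-\partial_t)K(s,t)=\sinh\bigl(\tfrac{s-t}2\bigr)\,\rho(s)\T\rho(t).
$$
Integrate along $s=u+i(\delta+\eta)$, $t=u+i(\delta-\eta)$.

(iii) For real $u$ we have $0\preceq A(u)\preceq nI$, which gives the bound for $\|w(u)\|^2$. For $x\in[0,1]$,
$$
|x+e^{u+i\theta}(1-x)|\ge\cos(\theta/2)\bigl(x+e^u(1-x)\bigr)\ge2\cos(\theta/2)e^{u/2}\sqrt{x-x^2}.
$$
So on $|\theta|\le a$ the matrix $A$ is bounded and $\|\rho\|=O(\|w\|)$. Now apply Gr\"onwall's inequality on vertical segments.
\end{proof}

\section{A positivity inequality for states}\label{sec:pos}

In this section and the next, $n\ge10$. We fix the parameters
$$
k=d-2,\qquad \eps=\tfrac37,\qquad
\Lambda=\begin{cases}6.865&\text{if }k=3,\\2k+1&\text{if }k\ge4,\end{cases}\qquad
\psi=\frac{2\pi}\Lambda,\qquad c=\frac{N-\Lambda}2.
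$$
Then $k\psi<\pi$. We have $c=2.0675$ for $k=3$, and $c=2$ otherwise. Writing $\vartheta=\pi\xi/\Lambda$, define
\begin{equation}\label{eq:ell}
\ell(\xi)=\cos k\vartheta-\eps\cos(k-2)\vartheta=\tfrac47\sqrt{1+\tfrac{21}4\sin^2\vartheta}\;\cos\bigl(k\vartheta+\chi(\vartheta)\bigr).
\end{equation}
The second expression is for real $\vartheta$, with $\chi(\vartheta)=\arg(1-\eps e^{-2i\vartheta})$. The function $\chi$ is odd and $\pi$-periodic. On $[0,\pi/2)$ it equals $\arctan(\frac52\tan\vartheta)-\vartheta$ and is concave. Furthermore, $|\chi|\le\arcsin\eps<\pi/6$ and $-\frac35\le\chi'\le\frac32$.

Hence the zeros of $\ell$ are the numbers $\xi_j=\Lambda\vartheta_j/\pi$, $j\in\mathbb Z$, where
\begin{equation}\label{eq:zeros}
k\vartheta_j+\chi(\vartheta_j)=(j-\tfrac12)\pi .
\end{equation}
They increase with $j$ and satisfy
\begin{equation}\label{eq:zerosym}
\xi_{1-j}=-\xi_j,\qquad\xi_{j+k}=\xi_j+\Lambda,\qquad \tfrac\Lambda k(j-\tfrac23)<\xi_j<\tfrac\Lambda k(j-\tfrac13).
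\end{equation}
Put
$$
q(\xi)=\prod_{j=0}^{k+1}\Bigl(1-\frac\xi{\xi_j}\Bigr),\qquad h_m=\frac{q(m-c)^2}{q(2-c)^2}\quad(0\le m\le N).
$$
The polynomial $q$ has degree $d$, and its zeros are symmetric about $\Lambda/2$. So $h_m=h_{N-m}$. The aim of this section is the following inequality.

\begin{proposition}\label{prop:pos}
Every state satisfies $\sum_{m=0}^nh_m\mu_m\ge0$.
\end{proposition}

By Proposition~\ref{prop:ode}(i), this is equivalent to $q(\partial)^2\Phi(0)\ge0$, where $\partial=d/ds$.

\subsection{An integral representation}

The function $(q/\ell)^2$ is the Laplace transform of a P\'olya frequency function in the sense of Schoenberg~\cite{Sch}. We give a direct proof of the properties that we use.

\begin{lemma}\label{lem:nu}
There is a smooth function $\nu>0$ on $\R$ such that
$$
\frac{q(\xi)^2}{\ell(\xi)^2}=\int_\R e^{\xi u}\nu(u)\,du\qquad(-\xi_2<\operatorname{Re}\xi<\Lambda+\xi_2),
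$$
and $(\log\nu)''\ge-\kappa$, where $\kappa=3\Lambda^2/(12k-8)$.
\end{lemma}
\begin{proof}
Put $z_j=(\xi-\xi_j)/\Lambda$. Up to a constant factor, $\ell=\prod_{j=0}^{k-1}\sin\pi z_j$. So $q/\ell$ is a constant multiple of
$$
\prod_{j=0}^1\frac{\pi z_j(1-z_j)}{\sin\pi z_j}\ \prod_{j=2}^{k-1}\frac{\pi z_j}{\sin\pi z_j}.
$$
The beta integral gives
$$
\frac{\pi z(1-z)}{\sin\pi z}=\int_\R\frac{e^{(z-1/2)t}\,dt}{4\cosh^3(t/2)},\qquad
\frac{\pi z}{\sin\pi z}=\int_\R\frac{e^{zt}\,dt}{4\cosh^2(t/2)},
$$
for $-1<\operatorname{Re}z<2$ and $|\operatorname{Re}z|<1$, respectively. These conditions hold for all factors in the stated strip. Thus $\nu$ is a convolution of functions $e^{\alpha u+\beta}\cosh^{-p}(\Lambda u/2)$, four with $p=3$ and $2k-4$ with $p=2$. The logarithm of each has second derivative at least $-p\Lambda^2/4$.

If $(\log\nu_i)''\ge-1/\sigma_i$ for $i=1,2$, then $(\log(\nu_1*\nu_2))''\ge-1/(\sigma_1+\sigma_2)$. To see this, put $\lambda=\sigma_1/(\sigma_1+\sigma_2)$ and write
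$$
e^{u^2/(2\sigma_1+2\sigma_2)}(\nu_1*\nu_2)(u)=\int_\R e^{u^2/(2\sigma_1+2\sigma_2)}\,\nu_1(\lambda u+t)\,\nu_2((1-\lambda)u-t)\,dt.
$$
The integrand is log-convex in $u$, and hence so is the integral. So we may take $1/\kappa=\frac4{\Lambda^2}(\frac43+k-2)$.
\end{proof}

By~\eqref{eq:zerosym}, $\xi_2>8/3>c$. So both $-c$ and $n-c=\Lambda+c-1$ lie in the strip of Lemma~\ref{lem:nu}. Together with Proposition~\ref{prop:ode}(iii), this ensures the convergence of all integrals below. For $|\theta|<\pi$ define $R(\theta)\ge0$ by
$$
R(\theta)^2=\int_\R\|\rho(u+i\theta)\|^2\nu(u)\,du.
$$

\begin{lemma}\label{lem:mono}
The function $R$ is even, and $R(\theta)^2e^{\kappa\theta^2/2}$ is nondecreasing on $[0,\pi)$.
\end{lemma}
\begin{proof}
Evenness follows from $\rho(\bar s)=\overline{\rho(s)}$. The functions $\log\|\rho(u+i\theta)\|^2$ and $\log\nu(u)+\kappa\theta^2/2$ are subharmonic (we may assume $\rho\not\equiv0$). So the exponential of their sum is subharmonic. The integral of its horizontal translates converges locally uniformly and equals $R(\theta)^2e^{\kappa\theta^2/2}$. This function is therefore subharmonic and independent of $u$, that is, convex in $\theta$. An even convex function is nondecreasing for $\theta\ge0$.
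\end{proof}

For $t\in[0,\psi]$ define $\theta_1,\ldots,\theta_k$ by
$$\theta_1=t,\qquad\theta_2=2\psi-t,\qquad\theta_{j+2}=\theta_j+2\psi.$$
As $t$ varies, $\theta_j$ runs through $[(j-1)\psi,j\psi]$. Consider the following quadratic form on $\R^k$:
\begin{align*}
B_t(r)={}&\sum_{j=1}^k r_j^2\sin\theta_j+\eps^2\sum_{j=1}^{k-2}r_j^2\sin\theta_j-2\eps\sum_{j=1}^{k-2}r_jr_{j+2}\sin(\theta_j+\psi)\\
&-2\eps\, r_1r_2\sin(\psi-t)-2\eps\, r_{k-1}r_k\sin\frac{\theta_k-\theta_{k-1}}2.
\end{align*}

\begin{lemma}\label{lem:rep}
We have $\displaystyle 2\,q(\partial)^2\Phi(0)\ge\int_0^\psi B_t\bigl(R(\theta_1),\ldots,R(\theta_k)\bigr)\,dt$.
\end{lemma}
\begin{proof}
Let $a=k\psi$ and $b=(k-2)\psi$, and put $\gamma_{\pm a}=1$ and $\gamma_{\pm b}=-\eps$. Then $2\ell(\xi)=\sum_\theta\gamma_\theta e^{i\theta\xi/2}$, with $\theta$ running over $\{\pm a,\pm b\}$. We claim that
\begin{equation}\label{eq:rep}
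4\,q(\partial)^2\Phi(0)=\sum_{\theta,\theta'}\gamma_\theta\gamma_{\theta'}\int_\R\Phi\Bigl(u+i\frac{\theta-\theta'}2\Bigr)\nu(u)\,du.
\end{equation}
By Lemma~\ref{lem:nu}, this holds if $\Phi(s)$ is replaced by $e^{iys}$ with $y$ real. For $\delta>0$, shifting the contour shows that the Fourier transform of $\Phi(s)e^{-\delta s^2}$ is $O(e^{-a'|y|})$ for every $a'<\pi$. So the inversion formula converges absolutely and uniformly on $|\operatorname{Im}s|\le a$, and by Fubini's theorem \eqref{eq:rep} holds for $\Phi(s)e^{-\delta s^2}$. Letting $\delta\to0$ proves the claim, by dominated convergence.

Insert Proposition~\ref{prop:ode}(ii) into~\eqref{eq:rep}. The terms containing $w$ add up to
$$\int_\R\Bigl\|\sum_\theta\gamma_\theta w(u+i\theta)\Bigr\|^2\nu(u)\,du\ge0.$$
The terms containing $\rho$ vanish if $\theta'=-\theta$. We keep those with $\theta'=\theta$, and estimate the other eight by the Cauchy--Schwarz inequality. This gives
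\begin{align*}
2\,q(\partial)^2\Phi(0)\ge{}&\int_0^aR(\eta)^2\sin\eta\,d\eta+\eps^2\int_0^bR(\eta)^2\sin\eta\,d\eta\\
&-2\eps\int_0^{a-\psi}R(\eta+\psi)R(\eta-\psi)\sin\eta\,d\eta\\
&-2\eps\int_0^\psi R(a-\psi+\eta)R(a-\psi-\eta)\sin\eta\,d\eta.
\end{align*}
Now cut the integrals at the multiples of $\psi$. The part $\eta\in[0,\psi]$ of the third integral gives the term with $r_1r_2$, and the fourth integral gives the term with $r_{k-1}r_k$.
\end{proof}

\subsection{The quadratic forms $B_t$}

The form $B_t$ is indefinite for $t$ near $0$. The next lemma moves the defect to the first coordinate, where Lemma~\ref{lem:mono} will compensate for it.

\begin{lemma}\label{lem:form}
For $z\in[0,1]$ and $r\in\R^k$ we have $B_{\psi z}(r)\ge W(z)\,r_1^2$, where
$$
W(z)=\begin{cases}\min(0.88z-0.25,\ 0.19)&\text{if }k=3,\\0.89z-0.34&\text{if }k=4,\\(1.08z-0.44)\sin\psi&\text{if }k\ge5.\end{cases}
$$
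\end{lemma}
\begin{proof}
Each coefficient of $B_t$ is a linear combination of $\sin t$ and $\cos t$. Hence, for $[t,t+\delta]\subseteq[0,\psi]$ and $z\in[0,1]$,
\begin{equation}\label{eq:interp}
B_{t+z\delta}=\frac{\sin((1-z)\delta)}{\sin\delta}B_t+\frac{\sin (z\delta)}{\sin\delta}B_{t+\delta},\qquad\text{where}\quad z\le\frac{\sin (z\delta)}{\sin\delta}\le\frac{z\delta}{\sin\delta}.
\end{equation}

For $k=3,4$ we use the points $t=0,\psi/2,\psi$. At these points $B_t$ is positive definite on the hyperplane $r_1=0$. Eliminating $r_2,\ldots,r_k$ gives the following Schur complements $\min\{B_t(r):r_1=1\}$, rounded down:
$$
\begin{array}{|c||c|c|c|}\hline
k&t=0&t=\psi/2&t=\psi\\\hline
3&-0.239&0.195&0.223\\
4&-0.328&0.214&0.555\\\hline
\end{array}
$$
For $\delta=\psi/2$, the ratio $\delta/\sin\delta$ is less than $1.04$ if $k=3$, and less than $1.03$ if $k=4$. The claim follows from~\eqref{eq:interp}.

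Now let $k\ge5$. Then $\psi\le2\pi/11$ and $k\psi=\pi-\psi/2$. We use only $t\in\{0,\psi\}$. Since $\sin(\eta-\psi)\sin(\eta+\psi)=\sin^2\eta-\sin^2\psi$, we have
\begin{equation}\label{eq:edge}
\frac{\sin^2\eta}{\sin(\eta-\psi)\sin(\eta+\psi)}\le\frac{4\cos^2\psi}{4\cos^2\psi-1}<1.547\qquad(2\psi\le\eta\le\pi-2\psi).
\end{equation}
The mixed terms of $B_t$ are the edges of a cycle on $\{1,\ldots,k\}$. Each vertex $j$ with $2\le j\le k-1$ has one smaller and one larger neighbour. Assign $\frac{26}{49}r_j^2\sin\theta_j$ to the edge to the smaller neighbour. Assign the rest of the diagonal term to the other edge. This rest is $\frac{32}{49}r_j^2\sin\theta_j$ if $j\le k-2$, and $\frac{23}{49}r_j^2\sin\theta_j$ if $j=k-1$.

An edge $\{j,j+2\}$ with $2\le j\le k-3$ now carries a positive semidefinite binary form. This follows from~\eqref{eq:edge} and $\frac{26}{49}\cdot\frac{32}{49}>1.547\,\eps^2$.

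Consider the two edges at vertex $k$, together with $r_k^2\sin\theta_k$. If $\theta_k=(k-1)\psi$, then the coefficient of $r_{k-1}r_k$ is zero, and the edge $\{k-2,k\}$ is handled as before. Otherwise $\theta_k=\pi-\psi/2$ and $\theta_{k-1}=\theta_{k-2}=\pi-5\psi/2$. Completing squares, we see that the sum is nonnegative provided that
$$
\sin\tfrac\psi2\,\sin\tfrac{5\psi}2\ge\tfrac9{32}\sin^2\tfrac{3\psi}2+\tfrac9{23}\sin^2\psi.
$$
The left-hand side equals $\sin^2\frac{3\psi}2-\sin^2\psi$, so the condition is $\sin\frac{3\psi}2/\sin\psi\ge\frac{32}{23}=1.391\ldots$. This holds, because the ratio decreases with $\psi$ and exceeds $1.397$ at $\psi=2\pi/11$.

Finally, completing squares in the two edges at vertex $1$ gives
$$
B_0(r)\ge-\tfrac9{26}\,r_1^2\tan\psi,\qquad B_\psi(r)\ge\bigl(\tfrac{58}{49}-\tfrac9{26}\cdot1.547\bigr)r_1^2\sin\psi\ge0.64\,r_1^2\sin\psi.
$$
Since $\frac9{26}\psi/(\sin\psi\cos\psi)<0.44$, the claim follows from~\eqref{eq:interp} with $\delta=\psi$.
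\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pos}]
Let $\kappa_0=2.12$, $1.49$, $1.14$ for $k=3$, $k=4$, $k\ge5$, respectively. Then $\kappa_0\ge3\pi^2/(6k-4)=\kappa\psi^2/2$. By Lemma~\ref{lem:mono}, the function $V(z)=R(\psi z)^2e^{\kappa_0z^2}$ is nonnegative and nondecreasing on $[0,1]$. The function $W$ changes sign once, from negative to positive, say at $z_0$. So Lemmas~\ref{lem:rep} and~\ref{lem:form} give
$$
2\,q(\partial)^2\Phi(0)\ge\psi\int_0^1W(z)V(z)e^{-\kappa_0z^2}dz\ge\psi\,V(z_0)\int_0^1W(z)e^{-\kappa_0z^2}dz.
$$
In the three cases, the last integral exceeds $0.009$, $0.005$ and $0.004\sin\psi$.
\end{proof}

\section{The bound for $n\ge10$}\label{sec:bounds}

Put $\mu_N=0$ and $\bar\mu_m=\mu_m+\mu_{N-m}$ for $0\le m\le d$. Proposition~\ref{prop:pos} becomes
\begin{equation}\label{eq:folded}
-h_0L(f)\le\sum_{m=1}^dh_m\bar\mu_m.
\end{equation}
By~\eqref{eq:circle}, the trigonometric polynomial
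$$
T(\omega)=\sum_{m=0}^d\bar\mu_m\cos((N-2m)\omega)=\operatorname{Re}\Bigl(e^{-iN\omega}\sum_{m=0}^n\mu_me^{2im\omega}\Bigr)
$$
satisfies $|T|\le1$ on $\R$. We use this to bound the right-hand side of~\eqref{eq:folded}.

\subsection{The case $n=10$}

Here $\cos2\vartheta_1=5/7$. In the variable $11-2m$, the zeros of $q(m-c)$ are $0$, $\pm5.17105$ and $\pm8.55895$, to five decimals. This gives
$$
(h_0,\ldots,h_5)\approx(171.56,\ 1.0012,\ 1,\ 0.0123,\ 0.8186,\ 0.2421).
$$
Define $c_0,\ldots,c_3$ by the equations $\sum_{j=0}^3c_j\cos((2m-3)j\pi/8)=h_m$ for $m=2,3,4,5$. Inverting this discrete cosine transform, we find
$$
(c_0,c_1,c_2,c_3)\approx(0.5183,\ 0.1958,\ 0.1454,\ 0.5175).
$$
By construction,
$$
h_3\bar\mu_0+\bar\mu_1+\sum_{m=2}^5h_m\bar\mu_m=\sum_{j=0}^3(-1)^jc_jT(j\pi/8)\le\sum_{j=0}^3c_j<1.378.
$$
Also $|\bar\mu_1|\le2$, by~\eqref{eq:circle}. So~\eqref{eq:folded} gives $-(h_0-h_3)L(f)\le1.381$. By Lemma~\ref{lem:dual},
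$$C_{10}\le\tfrac1{124}<\tfrac1{120}.$$

\subsection{A general estimate, and the cases $12\le n\le20$}

For the rest of this section let $n\ge12$, so that $\Lambda=N-4$ and $h_m=q(m-2)^2$. Define
$$
h_+=\frac{(N-6)h_1+(N-2)h_3}{2\Lambda},\qquad h_-=\frac{N(h_1-h_3)}{2\Lambda},\qquad\Sigma=h_+^2+h_-^2+\sum_{m=4}^dh_m^2.
$$
For $0\le j<\Lambda$ put
$$
a_j=1+2h_+\cos j\psi+2\sum_{m=4}^dh_m\cos((m-2)j\psi),\qquad b_j=-2h_-\sin j\psi,
$$
and let $\mathcal N=\frac1\Lambda\sum_j\sqrt{a_j^2+b_j^2}$.

\begin{lemma}\label{lem:norm}
If $h_0>h_4$, then $C_n\le\mathcal N/(h_0-h_4)$. Moreover, $\mathcal N\le\sqrt{1+2\Sigma}$.
\end{lemma}
\begin{proof}
The Bernstein--Szeg\H{o} inequality (see, e.g., \cite[Section~5.1]{BE}) states that a real trigonometric polynomial $T$ of degree at most $N$ with $|T|\le1$ satisfies $T^2+(T'/N)^2\le1$. At $\omega=j\pi/\Lambda$, the values of $(-1)^jT$ and $(-1)^jT'/N$ are
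$$
\alpha_j=\sum_{m=0}^d\bar\mu_m\cos((m-2)j\psi),\qquad\beta_j=\sum_{m=0}^d\Bigl(1-\frac{2m}N\Bigr)\bar\mu_m\sin((m-2)j\psi).
$$
Since $|m-2|\le k<\Lambda/2$, discrete orthogonality gives
$$
h_4\bar\mu_0+\sum_{m=1}^dh_m\bar\mu_m=\frac1\Lambda\sum_j(a_j\alpha_j+b_j\beta_j)\le\mathcal N.
$$
By~\eqref{eq:folded}, $-(h_0-h_4)L(f)\le\mathcal N$, and Lemma~\ref{lem:dual} applies. The last assertion follows from $\frac1\Lambda\sum_j(a_j^2+b_j^2)=1+2\Sigma$.
\end{proof}

Table~\ref{tab:small} applies this lemma for $12\le n\le20$. The listed zeros determine $q$, by~\eqref{eq:zerosym}. For $n\ge14$ we use $\mathcal N\le\sqrt{1+2\Sigma}$. For $n=12$ we evaluate $\mathcal N$ itself. There $(h_5,h_6)\approx(0.019,0.239)$, and the values of $\sqrt{a_j^2+b_j^2}$ for $j=0,\ldots,4$ are approximately $2.653$, $0.992$, $0.838$, $0.520$, $1.379$. The indices $j$ and $9-j$ give equal values, so $\mathcal N\approx1.124$.

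\begin{table}[H]\footnotesize
\centering
\begin{tabular}{|r||l|c|c|c|c|c|c||c|c|}\hline
$n$&zeros in $(0,\Lambda/2]$&$h_0>$&$h_1$&$h_3$&$h_4$&$\Sigma$&$\mathcal N<$&$C_n\le$&$n(n+2)$\\\hline
12&0.8671, 3.1862&200&0.395&0.022&0.402&--&1.13&1/176&168\\
14&0.8769, 3.0364, 5.5&276&0.400&0.014&0.208&0.158&1.15&1/239&224\\
16&0.8874, 2.9575, 5.2985&359&0.383&0.009&0.121&0.106&1.11&1/323&288\\
18&0.8970, 2.9135, 5.1668, 7.5&449&0.359&0.006&0.078&0.082&1.09&1/411&360\\
20&0.9054, 2.8885, 5.0776, 7.3521&547&0.334&0.005&0.054&0.067&1.07&1/511&440\\\hline
\end{tabular}
\caption{The bounds of Lemma~\ref{lem:norm}. The zeros and the values of $h_1,h_3,h_4,\Sigma$ are rounded.}\label{tab:small}
\end{table}

\subsection{The cases $n\ge22$}

\begin{proposition}\label{prop:large}
If $n\ge22$, then $h_0>N^2(1+\Sigma)$ and $h_4<1$. Consequently, $C_n<1/(n(n+2))$.
\end{proposition}
\begin{proof}
We have $d\ge11$, $k\ge9$ and $\Lambda=2d-3\ge19$. Put
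$$
y=\xi_1^{-2}-1,\qquad\Pi=\prod_{j=2}^{k+1}\Bigl(1+\frac2{\xi_j}\Bigr).
$$
As $\xi_0=-\xi_1$, we have
$$
h_0=(3+4y)^2\Pi^2,\qquad h_1=y^2\prod_{j=2}^{k+1}(1+\xi_j^{-1})^2,\qquad h_3=y^2\prod_{j=2}^{k+1}(1-\xi_j^{-1})^2.
$$

\emph{Location of the zeros.} By~\eqref{eq:zeros}, $\xi_j=2j-1-\Delta(\xi_j/\Lambda)$, where $\Delta(z)=\frac2\pi\chi(\pi z)-z$. On $[0,\frac12]$ the function $\Delta$ is concave, with $\Delta(0)=0$, $\Delta(\frac14)>0$ and $\Delta(\frac12)=-\frac12$. Its maximum there is attained at $\sin^2\pi z=\frac8{63}$ and is less than $0.14$. Moreover, $\Delta(1\pm z)=-1\pm\Delta(z)$ and $\Delta'\ge-\frac{11}5$. It follows that
\begin{equation}\label{eq:Delta}
-1.14\le\Delta(z)\le0.14,\qquad\Delta(z)\ge-\tfrac{121}{60}z^2\qquad(0\le z\le\tfrac54).
\end{equation}
For the last inequality, use $\Delta\ge0$ on $[0,\frac14]$, $\Delta\ge\frac12-2z$ on $[\frac14,\frac12]$, and $\Delta\ge\frac35-\frac{11}5z$ for $z\ge\frac12$. By~\eqref{eq:zerosym}, $\xi_2<\Lambda/4$ and $\xi_{k+1}<5\Lambda/4$. In particular, $\xi_2\le3$.

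Next, $\chi(0.153)>1.4\cdot0.153$. By~\eqref{eq:zeros} this implies $\vartheta_1<0.153$, and concavity gives $1.4\le\chi(\vartheta_1)/\vartheta_1\le1.5$. Therefore $1+1.8/\Lambda\le1/\xi_1\le1+2/\Lambda$, and so
\begin{equation}\label{eq:y}
y_0:=\frac{1.8}{d-1.9}\le y\le y_1:=\frac4\Lambda+\frac4{\Lambda^2}.
\end{equation}

\emph{The value $h_0$.} Suppose that $2\le j\le k+1$ and $\delta:=\xi_j-(2j-1)>0$. Then $j\ge3$, $\xi_j\ge5$ and $\delta\le1.14$. So by~\eqref{eq:Delta},
$$
\frac{1+2/(2j-1)}{1+2/\xi_j}=1+\frac{2\delta}{(\xi_j+2)(\xi_j-\delta)}\le1+\frac{2\delta}{\xi_j^2}\le1+\frac{121}{30\Lambda^2}.
$$
There are at most $k-1\le\Lambda^2/(4d)$ such indices. Hence $\Pi\ge\frac{2d-1}3e^{-1.009/d}>6$. Since $\log\frac{2d+1}{2d-1}\le1.001/d$, we obtain
\begin{equation}\label{eq:h0}
\log(h_0/N^2)\ge2\log(1+\tfrac43y)-4.02/d.
\end{equation}

\emph{The values $h_1$ and $h_3$.} Using $\xi_j\ge2j-1.14$ and telescoping, we find
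$$
h_1=y^2\,\Pi\prod_{j=2}^{k+1}\Bigl(1+\frac1{\xi_j(\xi_j+2)}\Bigr)\le y^2\,\frac{2d-1}{2.86}\,e^{1/5.72}\le0.417\,(2d-1)y^2.
$$
Since $\frac{\xi+1}{\xi-1}\ge1+\frac2\xi$ for $\xi>1$, we also have $h_3\le h_1/\Pi^2\le h_1/36$. In the expansion of $h_+^2+h_-^2$, the coefficient of $h_1h_3$ is negative. For $N\ge23$, the coefficients of $h_1^2$ and $h_3^2$ are less than $0.567$ and $0.68$. Thus
\begin{equation}\label{eq:h1}
h_+^2+h_-^2\le0.57\,h_1^2\le0.1\,(2d-1)^2y^4.
\end{equation}

\emph{The values $h_4,\ldots,h_d$.} By the product formula for the sine,
$$
E(\xi):=\Bigl(\frac{\ell(0)q(\xi)}{\ell(\xi)}\Bigr)^2=\prod_{j\ge2}\Bigl(1+\frac{\xi(\Lambda-\xi)}{\xi_j(\xi_j+\Lambda)}\Bigr)^{-2}.
$$
On $[0,\Lambda/2]$ this function is decreasing, and it is log-convex by Lemma~\ref{lem:nu}. Put $\lambda=\Lambda/k=2+1/k$ and $\zeta=5/(3k+2)$. Replace each $\xi_j$ by its upper bound $\lambda(j-\frac13)$. At $\xi=\lambda$ and $\xi=2\lambda$ the product then telescopes, giving
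$$
E(\lambda)\le \zeta^2,\qquad E(2\lambda)\le\Bigl(\frac{8\zeta}{3k-1}\Bigr)^2.
$$
By log-convexity, $E(2)\le \zeta^{4/\lambda}=\zeta^2\,\zeta^{-2/\Lambda}\le1.21\,\zeta^2$.

By~\eqref{eq:ell}, $q(\xi)^2\le(1+\frac{21}4\sin^2\frac{\pi\xi}\Lambda)E(\xi)$. The first factor is at most $25/4$. As $\Lambda\ge19$, the squares of its values at $\xi=2,3,4$ add up to less than $16.1$. Use $E(\xi)\le E(2)$ at these three points, and $E(\xi)\le E(2\lambda)$ for $5\le\xi\le k$. Then
\begin{equation}\label{eq:tail}
\sum_{m=4}^dh_m^2\le\Bigl(16.1\cdot1.21^2+(k-4)\bigl(\tfrac{25}4\bigr)^2\bigl(\tfrac8{3k-1}\bigr)^4\Bigr)\zeta^4\le26\,\zeta^4\le\frac{0.26}d.
\end{equation}
In each of these numerical estimates, the worst case is $k=9$. In particular, $h_4<1$.

\emph{Conclusion.} Let $F(y)=2\log(1+\frac43y)-0.1(2d-1)^2y^4$. By~\eqref{eq:h0}--\eqref{eq:tail},
$$\log(h_0/N^2)-\Sigma\ge F(y)-4.28/d.$$
On $[0,y_1]$ we have $8/(3+4y)>2>0.4(2d-1)^2y^3$, so $F$ is increasing there. By~\eqref{eq:y},
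$$
F(y)\ge F(y_0)\ge2\log\frac{d+0.5}{d-1.9}-\frac{1.05\,(2d-1)^2}{(d-1.9)^4}\ge\frac{4.8}{d-0.7}-\frac{8.2}{d^2}\ge\frac{4.36}d.
$$
Here we used $d\ge11$ and the fact that $d^2(2d-1)^2/(d-1.9)^4$ decreases with $d$. So $h_0>N^2e^\Sigma\ge N^2(1+\Sigma)$. Finally,
$$h_0-h_4>(N^2-1)(1+\Sigma)\ge n(n+2)\sqrt{1+2\Sigma},$$
and Lemma~\ref{lem:norm} gives $C_n<1/(n(n+2))$.
\end{proof}

\section{Exact values for $n\le6$}\label{sec:small}

Explicit identities showing $8x_1x_2+1\in M_{2,2}(\mathbf g)$ and $24x_1x_2x_3x_4+1\in M_{4,4}(\mathbf g)$ are given in~\cite{KL} and~\cite{Polak}, respectively. Both papers treat $n=6$ numerically. We supply an identity for this case.

\begin{proposition}\label{prop:six}
We have $48\,x_1\cdots x_6+1\in M_{6,6}(\mathbf g)$.
\end{proposition}
\begin{proof}
Put $y_0=1$ and $y_i=2x_i-1$ for $i=1,\ldots,6$. Define
$$
S=\sum_{i=0}^6y_i,\qquad G=4\sum_{i=1}^6g_i,\qquad H=4\sum_{i=1}^6g_iy_i,\qquad U=\sum_{\mathcal P}\prod_{\{a,b\}\in\mathcal P}(y_a-y_b)^2,
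$$
where $\mathcal P$ runs over the $105$ sets of three disjoint pairs in $\{0,\ldots,6\}$. Then
\begin{align*}
240\,(48f+1)={}&\tfrac4{15}\bigl(S^3-19S+\tfrac92SG-5H\bigr)^2+\tfrac35(3H-2SG)^2+\tfrac1{10}S^2G^2+\tfrac1{10}U\\
&+32\sum_{i=1}^6g_i^2\bigl((S-y_i)^2+y_i^2\bigr)+\tfrac1{20}\sum_{i=1}^6\sigma_ig_i,
\end{align*}
where
\begin{align*}
\sigma_i={}&(20G+10S^2-32Sy_i+57y_i^2-108)^2+16(S^2+y_i^2)(S-y_i)^2+20(S^2-12)^2\\
&+4S^2y_i^2+15y_i^4+128(S-4y_i)^2+8S^2+544y_i^2+896.
\end{align*}
This is checked by expansion. It is quickest to express both sides in the power sums of $y_0,\ldots,y_6$, by means of Newton's identities and the formulas
$$
4g_i=1-y_i^2,\qquad 64f=1+e_2+e_4+e_6,\qquad U=24e_3^2-60e_2e_4+120e_1e_5-420e_6.
$$
Here $e_j$ is the $j$-th elementary symmetric polynomial in $y_0,\ldots,y_6$.
\end{proof}

The matching lower bounds follow from the symmetrization argument of Minsky and Papert~\cite{MP}.

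\begin{lemma}\label{lem:lower}
For $n=2,4,6$ we have $C_n\ge1/(n(n+2))$.
\end{lemma}
\begin{proof}
Let $f+C\in M$. Then $C\ge0$, and $f+C=\sum_jp_j^2$ on $\{0,1\}^n$, with $\deg p_j\le d$. Let $\mathbf 1$ be the all-ones vector, and put $p=\sum_jp_j(\mathbf 1)p_j/\sqrt{1+C}$. Then $p(\mathbf 1)=\sqrt{1+C}$. By the Cauchy--Schwarz inequality, $|p|\le\sqrt C$ at all other points of $\{0,1\}^n$.

The average $P(m)$ of $p$ over the points with exactly $m$ zeros is a polynomial in $m$ of degree at most $d$. For $n=2,4,6$, Lagrange interpolation expresses $P(0)$ as
$$
2P(1)-P(2),\qquad\tfrac83P(1)-2P(2)+\tfrac13P(4),\qquad3P(1)-\tfrac52P(2)+P(5)-\tfrac12P(6),
$$
respectively. In each case the absolute values of the coefficients add up to $n+1$. Hence $1+C\le(n+1)^2C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $n=2,4,6$, combine the three certificates with Lemma~\ref{lem:lower}. The strict inequality $C_n<1/(n(n+2))$ is~\eqref{eq:polak} for $n=8$, and was proved in Section~\ref{sec:bounds} for $n\ge10$. It implies~\eqref{eq:member}, because $M$ is closed under adding nonnegative constants.
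\end{proof}

\section{Further remarks: the origin of the constant}\label{sec:remarks}

The observations in this section play no role in the proof.

\begin{remark}
Let $K(m)$ be the coefficient of $t^d$ in $(1+t)^{N-m}(1-t)^m$. This Krawtchouk polynomial satisfies $K(0)=NK(1)=-NK(2)$. For $n\le6$ it is extremal in the interpolation argument of Lemma~\ref{lem:lower}, which accounts for the value $n(n+2)=N^2-1$. With $y_i=2x_i-1$, an extension of $K$ from the vertices to the whole cube is the coefficient of $t^d$ in
$$
(1+t)\prod_{i=1}^n(1+2ty_i+t^2)^{1/2}.
$$
For $n=4$, this coefficient is twice the first polynomial squared in Polak's certificate~\cite{Polak}. That certificate thus suggested the square root in~\eqref{eq:ode}.
\end{remark}

Proposition~\ref{prop:pos} concerns one family of polynomials $q$, and its proof does not produce a certificate. This leads to the following question.

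\begin{problem}
For which univariate polynomials $p$ of degree $n/2$ does the multilinear polynomial that agrees with $p(x_1+\cdots+x_n)^2$ on $\{0,1\}^n$ belong to $M_{n,n}(\mathbf g)$? Can the certificates be written in closed form?
\end{problem}

\end{document}
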